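\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dx}{\,\mathrm{d}x}

\title{A Short Proof of Global Convergence of Gradient EM\\
for Over-Parameterized Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Fazel and Du proved that when population gradient EM fits an $n$-component
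Gaussian mixture to a single Gaussian, the Kullback--Leibler loss is
$O(1/\sqrt t)$ from every initialization, provided the step size is
exponentially small in the initialization scale. We give a one-page proof of
this theorem that uses only integration by parts, Jensen's inequality and the
Cauchy--Schwarz inequality. We show that the total squared distance $U$ of the
means from the truth satisfies $U(t+1)\le U(t)-\kappa U(t)^2$ for an explicit
$\kappa>0$. No smoothness estimate is needed. The argument also strengthens the
theorem: every step size in $(0,1]$ is allowed, and both $U$ and the loss are
$O(1/t)$.
\end{abstract}

\section{Introduction}

The Expectation-Maximization (EM) algorithm and its first-order variant,
gradient EM, are the standard ways to fit a Gaussian mixture model (GMM). The
likelihood is not concave, and with three or more components both algorithms can
end at a bad local optimum, even with infinite data and the correct number of
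components \citep{jin}.

\paragraph{Over-parameterized Gaussian mixture models.}
One remedy is to fit more components than the data contain. In the basic case of
a single ground truth Gaussian, \citet{xfd} showed that gradient EM converges
globally for any number of fitted components. Their proof follows the loss along
the trajectory. It combines a gradient lower bound, a local smoothness theorem,
and an induction that keeps the iterates bounded, and each part takes a
substantial computation. This leads to the question:
\begin{center}
\emph{Does the global convergence of gradient EM have a direct proof that avoids
these estimates?}
\end{center}
We show that it does. Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \citet{xfd} at full strength from first
principles. The entire proof is Appendix~\ref{app}.
\item We obtain the central estimate, the gradient lower bound, from one exact
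identity and one application of Cauchy--Schwarz.
\item The same proof allows all step sizes $\eta\le1$ and improves the rate from
$O(1/\sqrt t)$ to $O(1/t)$.
\end{itemize}

\subsection{Gaussian mixture model}
Let $\phi(x)=(2\pi)^{-d/2}e^{-\|x\|^2/2}$ be the standard Gaussian density on
$\R^d$. Fix $n\ge2$ positive weights $\pi_1,\dots,\pi_n$ with sum $1$. The
student model with means $\bmu=(\mu_1,\dots,\mu_n)\in(\R^d)^n$ has density
\[
p_{\bmu}(x)=\sum_{i=1}^n\pi_i\,\phi(x-\mu_i).
\]
Only the means are trained. The ground truth is one Gaussian with identity
covariance, which we translate to $\N(0,I_d)$. Expectation over
$x\sim\N(0,I_d)$ is written $\E_x$.

\subsection{Gradient EM algorithm}
One iteration of population gradient EM with step size $\eta>0$ maps $\bmu$ to
$\bmu^+$ as follows.
\begin{itemize}
\item E step: form the posterior probabilities of the components,
\begin{equation}\label{eq:psi}
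\psi_i(x)=\frac{\pi_i\,\phi(x-\mu_i)}{p_{\bmu}(x)}
=\frac{\pi_ie^{\ip{\mu_i,x}-\|\mu_i\|^2/2}}
      {\sum_k\pi_ke^{\ip{\mu_k,x}-\|\mu_k\|^2/2}}.
\end{equation}
\item M step: starting at $\bmu'=\bmu$, take a gradient ascent step on
$Q(\bmu'|\bmu)=-\frac12\E_x\sum_i\psi_i(x)\|x-\mu_i'\|^2$,
\begin{equation}\label{eq:update}
\mu_i^+=\mu_i-\eta\,\E_x\big[\psi_i(x)(\mu_i-x)\big].
\end{equation}
\end{itemize}
The iterates are $\bmu(t+1)=\bmu(t)^+$ for $t=0,1,2,\dots$.

\subsection{Loss function of gradient EM}
The error of the student is measured by the Kullback--Leibler divergence
\[
\loss(\bmu)=D_{\mathrm{KL}}(\phi\,\|\,p_{\bmu})
=-\E_x\log\frac{p_{\bmu}(x)}{\phi(x)}\ \ge 0.
\]
The update \eqref{eq:update} is known to be gradient descent on $\loss$. This
explains some of our terminology, but the proof does not use it.

\subsection{Notation}
Sums over components run from $1$ to $n$, and $\|\cdot\|$ is the Euclidean norm.
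Let $\pimin=\min_i\pi_i$ and $\mumax=\max_i\|\mu_i\|$. The proof involves the
potential $U$, the posterior mean $m$, and its mean square $J$:
\[
U=\sum_i\|\mu_i\|^2,\qquad
m(x)=\sum_i\psi_i(x)\mu_i,\qquad
J=\E_x\|m(x)\|^2.
\]
All three depend on $\bmu$. We write $U(\bmu)$ and $J(\bmu)$ to show this, and
$U(t)$, $J(t)$, $\mumax(t)$ for the values at $\bmu(t)$. The vector $m$ is
called $\tilde\psi_{\bmu}$ by \citet{xfd}, who observed that $J$ is the gradient
projection $\ip{\nabla\loss(\bmu),\bmu}$.

\subsection{Technical overview}

\paragraph{Gradient lower bound.}
The obstacle to bounding $J$ from below is the denominator $p_{\bmu}$ in
\eqref{eq:psi}. It cancels if we integrate against the student density instead
of the true one. Under the student, the mean of $\ip{x,m(x)}$ is exactly
$\sum_i\pi_i\|\mu_i\|^2$. Cauchy--Schwarz turns this identity into a lower bound
on $J$ of order $U^2$.

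\paragraph{Descent in parameter space.}
A single mean can move away from the truth. The sum $U$, however, falls by at
least $\eta J$ at every step. We can therefore work with $U$ throughout and pass
to the loss only at the end.

\section{Related work}

\subsection{2-Gaussian mixtures}
\citet{bwy} gave local guarantees for EM and gradient EM. Global convergence of
EM for two components is due to \citet{xhm} and \citet{dtz}. When a balanced
symmetric pair is fitted to a single Gaussian, EM still converges, but only
sublinearly \citep{dwivedi,wuzhou}.

\subsection{N-Gaussian mixtures}
The theorem we reprove is due to \citet{xfd}, and theirs is the only earlier
proof of it that we know. We keep three of their ingredients: the potential $U$,
which they use to bound the iterates; the rewriting of the update by Stein's
identity, which leads to $J$ and which they trace to \citet{chen}; and the bound
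on $\loss$ by Jensen's inequality. Everything we use is proved again here.

Later results concern other algorithms. \citet{zhou} treat a well-separated
ground truth mixture, with random initialization and with the weights
re-optimized at each step, and obtain an $O(1/t^2)$ rate for the loss. They study
the landscape through test functions, and our use of the test function $x$ is in
the same spirit. \citet{wang} prove quartic growth of the loss,
$\loss\gtrsim(\pimin U)^2$, and use it to accelerate local convergence with
Polyak steps. Lemma~\ref{lem:lower} is a bound of this shape for $J$.
\citet{balanov} prove global convergence of EM with free weights in dimension
one, without a rate.

\subsection{Score matching with over-parameterization}
The quantity $J$ is also the Fisher divergence between the truth and the
student. Gradient descent on it is studied by \citet{zhang}. Closest to our proof
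in outline is the work of \citet[Section~2]{tyurin} on gradient descent for the
reverse Fisher divergence $\int\|m\|^2p_{\bmu}$ with equal weights. There too
$U$ is shown to be non-increasing, with a decrement that is quadratic in $U$ when
$U$ is small. That update differs from \eqref{eq:update}, and its expectations
are taken under the student, so the result does not cover gradient EM.

\section{Main results}\label{sec:main}

We first state the bound that our argument produces.

\begin{theorem}[Main result]\label{thm:main}
Run population gradient EM \eqref{eq:update} from any $\bmu(0)$ with any step
size $0<\eta\le1$. Then $U(t)$ is non-increasing, and for all $t\ge1$,
\[
2\loss(\bmu(t))\le U(t)\le\frac1{\kappa t},
\qquad\text{where}\quad
\kappa=\frac{\eta\,\pimin^2\,e^{-U(0)}}{d+4U(0)}.
\]
\end{theorem}

It implies the main theorem of \citet{xfd}, with explicit constants in place of
their $O(\cdot)$ and $\Omega(\cdot)$.

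\begin{corollary}[The theorem of Xu, Fazel and Du]\label{cor:xfd}
For every $0<\eta\le1$, and in particular whenever
\begin{equation}\label{eq:step}
0<\eta\le 64\cdot
\frac{e^{-8U(0)}\pimin^2}{n^2d^2\big(\frac1{\mumax(0)}+\mumax(0)\big)^2},
\end{equation}
we have $\loss(\bmu(t))\le1/\sqrt{\gamma t}$ for all $t\ge1$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{\eta\,e^{-3U(0)}\pimin^2}{d}
\ \ge\ \frac{\eta\,e^{-16U(0)}\pimin^4}{n^2d^2\big(1+\mumax(0)\sqrt{dn}\big)^4}.
\end{equation}
\end{corollary}

\begin{remark}
The constant in \eqref{eq:step} cannot be arbitrarily large. If all weights are
equal and all means coincide, then \eqref{eq:update} multiplies each mean by
$1-\eta/n$, so nonzero means diverge when $\eta>2n$.
\end{remark}

\begin{remark}
Some exponential dependence of $\kappa$ on $U(0)$ is necessary. For $n\ge3$ and
equal weights, \citet[Section~3.2]{xfd} give an initialization with $U(0)=288d$
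for which $U(t)\ge100d$ at all times $t\le e^d/(30\eta)$. We do not claim that
our exponent, or the rate $1/t$ for the loss, is optimal.
\end{remark}

\section{Proof overview}\label{sec:overview}

This section states the three lemmas behind Theorem~\ref{thm:main}. Complete
proofs are in Appendix~\ref{app}.

\subsection{Difficulties of the original proof and how they are avoided}

The proof of \citet{xfd} has two costly parts. The first is the lower bound on
$J$. They integrate the Jacobian of $m$ along the segment from $-x$ to $x$, bound
the posteriors pointwise on that segment, and apply a lower bound on the norm of
a Gaussian vector in polar coordinates. This detects only the differences
$\mu_i-\mu_j$, so clustered means need a separate argument. Identity
\eqref{eq:key} below detects the norms $\|\mu_i\|$ themselves and replaces all of
these steps.

The second part is the control of a discrete step. Their descent of $\loss$ rests
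on a local smoothness theorem, which in turn needs a moment generating function
estimate and bounded iterates. Boundedness is then proved jointly with the rate
by induction. In that induction the second-order term in the change of $U$ is
bounded by $\eta^2U$, which forces an exponentially small step size. In fact this
term is at most $\eta^2J$, so the first-order term $-2\eta J$ absorbs it
everywhere. Descent of $\loss$, smoothness and the joint induction all become
unnecessary.

\subsection{Proof ideas for Theorem~\ref{thm:main}}

\paragraph{Proof roadmap.}
We bound $J$ below in terms of $U$, show that each step lowers $U$ by at least
$\eta J$, and solve the resulting scalar recursion.

\paragraph{Step 1: Gradient lower bound.}
By \eqref{eq:psi}, $p_{\bmu}(x)m(x)=\sum_i\pi_i\phi(x-\mu_i)\mu_i$. Taking the
inner product with $x$ and integrating gives
\begin{equation}\label{eq:key}
\int\ip{x,m(x)}\,p_{\bmu}(x)\dx=\sum_i\pi_i\|\mu_i\|^2 .
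\end{equation}
We change measure from $p_{\bmu}$ to $\phi$ by Cauchy--Schwarz, as in the
classical variance bound of \citet{cr}. The price is an explicit Gaussian
integral.

\begin{lemma}[Gradient projection lower bound]\label{lem:lower}
For every $\bmu$,
\[
J\ge\frac{\pimin^2\,e^{-U}}{d+4U}\,U^2 .
\]
\end{lemma}

\paragraph{Step 2: Descent of the potential.}
Integration by parts writes $\mu_i^+$ as the average of
$\mu_i-\eta\psi_i(x)m(x)$. For each fixed $x$, this move lowers $U$ by at least
$\eta\|m(x)\|^2$. Since $U$ is convex, the decrease survives averaging.

\begin{lemma}[Descent of the potential]\label{lem:descent}
For every $\bmu$ and $0<\eta\le1$, we have $U(\bmu^+)\le U(\bmu)-\eta J(\bmu)$.
\end{lemma}

\paragraph{Step 3: Putting everything together.}
The two lemmas give $U(t+1)\le U(t)-\kappa U(t)^2$, so $1/U$ grows by at least
$\kappa$ per step. The following bound, from \citet{xfd}, transfers the rate to
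the loss.

\begin{lemma}[Loss upper bound]\label{lem:loss}
For every $\bmu$, we have $\loss(\bmu)\le U(\bmu)/2$.
\end{lemma}

\section{Conclusion}
Global convergence of gradient EM to a single Gaussian follows from two short
inequalities: $J$ is at least of order $U^2$, and each step lowers $U$ by at
least $\eta J$. The second relies on all the means sharing one target. It would
be interesting to find an equally simple potential when the ground truth has
several components.

\begin{thebibliography}{99}

\bibitem[Balakrishnan et~al.(2017)]{bwy}
S.~Balakrishnan, M.~J. Wainwright, and B.~Yu.
Statistical guarantees for the EM algorithm: From population to sample-based
analysis. \emph{Annals of Statistics}, 45(1):77--120, 2017.

\bibitem[Balanov and Bendory(2026)]{balanov}
A.~Balanov and T.~Bendory.
Global convergence of EM for univariate Gaussian mixtures with free weights.
arXiv:2612.34252, 2026.

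\bibitem[Chapman and Robbins(1951)]{cr}
D.~G. Chapman and H.~Robbins.
Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22(4):581--586, 1951.

\bibitem[Chen et~al.(2024)]{chen}
Y.~Chen, D.~Song, X.~Xi, and Y.~Zhang.
Local minima structures in Gaussian mixture models.
\emph{IEEE Transactions on Information Theory}, 70(6), 2024.

\bibitem[Daskalakis et~al.(2017)]{dtz}
C.~Daskalakis, C.~Tzamos, and M.~Zampetakis.
Ten steps of EM suffice for mixtures of two Gaussians.
In \emph{Conference on Learning Theory}, 2017.

\bibitem[Dwivedi et~al.(2020)]{dwivedi}
R.~Dwivedi, N.~Ho, K.~Khamaru, M.~J. Wainwright, M.~I. Jordan, and B.~Yu.
Singularity, misspecification and the convergence rate of EM.
\emph{Annals of Statistics}, 48(6):3161--3182, 2020.

\bibitem[Jin et~al.(2016)]{jin}
C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan.
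Local maxima in the likelihood of Gaussian mixture models: Structural results and
algorithmic consequences.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Stein(1981)]{stein}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Tyurin(2026)]{tyurin}
A.~Tyurin.
Global convergence of gradient descent for score matching in Gaussian mixtures
via reverse Fisher divergence. arXiv:2606.19876, 2026.

\bibitem[Wang et~al.(2026)]{wang}
J.~Wang, V.~Charisopoulos, and M.~Fazel.
Local linear convergence of gradient methods for overparameterized Gaussian
mixtures. arXiv:2605.30936, 2026.

\bibitem[Wu and Zhou(2021)]{wuzhou}
Y.~Wu and H.~H. Zhou.
Randomly initialized EM algorithm for two-component Gaussian mixture achieves
near optimality in $O(\sqrt n)$ iterations.
\emph{Mathematical Statistics and Learning}, 4:143--220, 2021.

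\bibitem[Xu et~al.(2016)]{xhm}
J.~Xu, D.~Hsu, and A.~Maleki.
Global analysis of expectation maximization for mixtures of two Gaussians.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Xu et~al.(2024)]{xfd}
W.~Xu, M.~Fazel, and S.~S. Du.
Toward global convergence of gradient EM for over-parameterized Gaussian mixture
models. In \emph{Advances in Neural Information Processing Systems}, 2024.
arXiv:2407.00490.

\bibitem[Zhang et~al.(2026)]{zhang}
Y.~Zhang, W.~Xu, M.~Zhou, M.~Fazel, and S.~S. Du.
Convergence dynamics of over-parameterized score matching for a single Gaussian.
In \emph{International Conference on Learning Representations}, 2026.
arXiv:2511.22069.

\bibitem[Zhou et~al.(2025)]{zhou}
M.~Zhou, W.~Xu, M.~Fazel, and S.~S. Du.
Global convergence of gradient EM for over-parameterized Gaussian mixtures.
arXiv:2506.06584, 2025.

\end{thebibliography}

\newpage
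\appendix
\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:overview}}\label{app}

Since $0<\psi_i\le1$ and $\|m\|\le\mumax$, all integrals below converge
absolutely.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We have $p_{\bmu}(x)m(x)=\sum_i\pi_i\phi(x-\mu_i)\mu_i$ and
$\int x\,\phi(x-\mu_i)\dx=\mu_i$. With Cauchy--Schwarz, these give
\[
\pimin U\le\sum_i\pi_i\|\mu_i\|^2
=\int\ip{x,m(x)}\,p_{\bmu}(x)\dx
\le\sqrt J\,\Big(\int\|x\|^2\,\frac{p_{\bmu}(x)^2}{\phi(x)}\dx\Big)^{1/2}.
\]
By Jensen's inequality and completing the square,
\[
\frac{p_{\bmu}(x)^2}{\phi(x)}
\le\sum_i\pi_i\frac{\phi(x-\mu_i)^2}{\phi(x)}
=\sum_i\pi_i\,e^{\|\mu_i\|^2}\phi(x-2\mu_i).
\]
So the last integral is at most
$\sum_i\pi_ie^{\|\mu_i\|^2}(d+4\|\mu_i\|^2)\le e^U(d+4U)$, and
$\pimin^2U^2\le J\,e^U(d+4U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Differentiating \eqref{eq:psi} gives $\nabla_x\psi_i=\psi_i\,(\mu_i-m)$, which is
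bounded. Since $\nabla\phi=-x\phi$, integration by parts (the identity of
\citealp{stein}) gives $\E_x[\psi_i\,x]=\E_x[\psi_i\,(\mu_i-m)]$. Hence
\eqref{eq:update} reads $\mu_i^+=\E_x[\mu_i-\eta\psi_im]$. By Jensen's inequality
and $\sum_i\psi_i\mu_i=m$,
\[
U(\bmu^+)\le\E_x\sum_i\|\mu_i-\eta\psi_im\|^2
=U-2\eta J+\eta^2\,\E_x\Big[\|m\|^2\sum_i\psi_i^2\Big]
\le U-\eta J,
\]
because $\sum_i\psi_i^2\le\sum_i\psi_i=1$ and $\eta^2\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
By concavity of the logarithm and $\E_x[x]=0$,
\[
\loss(\bmu)=-\E_x\log\sum_i\pi_ie^{\ip{\mu_i,x}-\|\mu_i\|^2/2}
\le\frac12\sum_i\pi_i\|\mu_i\|^2\le\frac U2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:descent}, $U(s)$ is non-increasing in $s$. In particular
$U(s)\le U(0)$, so Lemmas~\ref{lem:descent} and~\ref{lem:lower} give
$U(s)-U(s+1)\ge\eta J(s)\ge\kappa U(s)^2$. The bound $U(t)\le1/(\kappa t)$ is
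trivial if $U(t)=0$. Otherwise, for $0\le s<t$,
\[
\frac1{U(s+1)}-\frac1{U(s)}\ge\frac{U(s)-U(s+1)}{U(s)^2}\ge\kappa,
\]
and summing over $s$ gives $1/U(t)\ge\kappa t$. Finally,
$2\loss(\bmu(t))\le U(t)$ by Lemma~\ref{lem:loss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xfd}]
Condition \eqref{eq:step} implies $\eta\le1$, because $n\ge2$, $\pimin\le1/2$ and
$1/a+a\ge2$ for $a>0$. Put $u=U(0)$. By Theorem~\ref{thm:main} and
$u(d+4u)/4\le d\,u(1+u)\le d\,e^{2u}$,
\[
\loss(\bmu(t))^2\le\frac{u\,U(t)}4\le\frac{u}{4\kappa t}
=\frac{u(d+4u)\,e^{u}}{4\eta\pimin^2\,t}
\le\frac{d\,e^{3u}}{\eta\pimin^2\,t}=\frac1{\gamma t}.
\]
The inequality in \eqref{eq:gamma} holds factor by factor.
\end{proof}

\end{document}
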